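# A Cube-Root Law for Multi-Armed Testing by Betting with Quantum Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential testing by betting when the observations are copies of a $d$-dimensional quantum state and the arms are measurements that may use a quantum memory of dimension $M$. Against a full-rank null state $\sigma$, the best growth rate of log-wealth under an alternative $\rho$ is the relative entropy $D(\rho\|\sigma)$. At one prescribed sample size $n$, this rate is known to be attainable with regret $O(\log n)$.

We show that no $e$-process achieves this at all times when $\rho$ and $\sigma$ do not commute. Its regret, averaged over the first $n$ rounds, is at least of order $n^{1/3}$, even if $\rho$ is known and memory is unlimited. For fixed $\sigma\ne I/d$ and alternatives with eigenvalues bounded below, we find the minimax regret up to time $n$. Its order is $n^{1/3}+n/M^2$ when the spectral gaps of $\log\sigma$ are commensurate, as they are for every qubit. Its order is $n^{1/3}+n\log^2(2M)/M^2$ under a Diophantine condition that holds for almost every null when $d\ge3$. A single $e$-process attains these orders for all $n$ without knowing $\rho$. We also derive corresponding bounds on expected rejection times. For $\sigma=I/d$, one qubit of memory gives logarithmic regret, which answers a recent open question.

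## 1 Introduction

Suppose that a device is meant to emit a quantum state $\sigma$. A statistician receives its outputs one at a time and bets against the claim that it is working. She must choose how to measure each copy, and she never sees the outcomes of the measurements she did not make. Sandoval, Waudby-Smith and Jordan [1] show that, with finitely many arms and bounded $e$-values, such partial information costs only logarithmic regret. They name quantum state certification as a problem to which their theory should be extended.

When the arms can couple different copies through a quantum memory, the natural benchmark is $D(\rho\|\sigma)$. No strategy has expected log-wealth above $nD(\rho\|\sigma)$ after $n$ copies, and a joint measurement of those copies comes within $O(\log n)$ of it [3]. For classical data, the likelihood ratio meets the benchmark at every $n$ simultaneously. We ask how close a single $e$-process can come for quantum data, and how much memory it needs.

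The obstacle is that the ideal log-wealth is the difference of two noncommuting sums, one of $\log\rho$ and one of $\log\sigma$. The statistician can measure the first copy by copy and keep the second in a quantum register. To know her log-wealth to within $L$, she must localize the register to within $L$. This disturbs later copies at a cost of order $1/L^2$ each. Balancing $L$ against $n/L^2$ suggests a regret of $n^{1/3}$. We prove that this is the answer over all strategies. The paper is organized as follows.

1. Section 2 describes the protocol, defines regret, and discusses related work.
2. Section 3 gives matching bounds on regret for every memory size.
3. Section 4 turns these into bounds on the expected time to rejection.
4. Section 5 presents the tools, including the algorithm. The appendices contain the proofs.

**Notation.** We write $S(\rho)=-\operatorname{tr}\rho\log\rho$ and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$, often shortened to $D$. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. The fidelity is $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$, $M$ or the level $\alpha$.

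## 2 Preliminaries

### 2.1 The quantum multi-armed protocol

Fix $d\ge2$ and a full-rank state $\sigma$ on $\mathbb C^d$. An *arm* is an instrument: a finite family of completely positive maps from $\mathbb C^M\otimes\mathbb C^d$ to $\mathbb C^M$ whose sum preserves the trace.

> **Algorithm 1 (Data collection).** Nature selects a state $\rho$. The memory starts in a fixed state. In each round:
> 1. Nature supplies a fresh copy of $\rho$.
> 2. The statistician chooses an arm based on all earlier outcomes.
> 3. She applies it to the memory and the copy, observes the outcome, and keeps the new memory.

The classical record is unrestricted. The case $M=1$ is adaptive single-copy measurement, and $q$ qubits correspond to $M=2^q$. We write $M=\infty$ when the memory may have any finite dimension in each round.

### 2.2 E-processes and their regret

A *wealth sequence* consists of nonnegative functions $W_n$ of the first $n$ outcomes with $\mathbb E_\sigma W_n\le1$. It is an *$e$-process* if, under $\sigma$, it is dominated by a test supermartingale, that is, a nonnegative supermartingale starting at one. Ville's inequality then makes
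$$\tau_\alpha=\inf\{n\ge1:W_n\ge1/\alpha\}$$
the rejection time of a level-$\alpha$ test.

**Definition 2.1.** The *regret* of $W$ under $\rho$ is $R_n(\rho)=nD(\rho\|\sigma)-\mathbb E_\rho\log W_n$.

Our upper bounds are uniform over $\mathcal K=\{\rho:\rho\succeq\mu I\}$, where $0<\mu<1/d$ is fixed.

### 2.3 Two kinds of null spectrum

Write $\sigma=e^{-H}/Z$ with $H=\operatorname{diag}(h_1,\dots,h_d)$ and $h_1=0$.

**Definition 2.2.** The null is *arithmetic* if all $h_i$ lie in $a\mathbb Z$ for some $a>0$. It is *nonresonant* if, for some $C$,
$$\max_{i,j}|e^{iu(h_i-h_j)}-1|\ge e^{-C|u|}\qquad\text{for all }|u|\ge1.$$
Put $\psi(M)=M^{-2}$ for arithmetic nulls and $\psi(M)=M^{-2}\log^2(2M)$ for all others, with $\psi(\infty)=0$.

Every qubit null is arithmetic. A null is nonresonant if two of its gaps $h,h'$ satisfy $|kh-k'h'|\ge e^{-C(|k|+|k'|)}$ for all integers $(k,k')\ne0$. To see this, take $k$ and $k'$ nearest to $uh'/2\pi$ and $uh/2\pi$. This criterion holds for almost every spectrum when $d\ge3$. By clearing denominators, it also holds for every non-arithmetic null with rational eigenvalues. Thus $\operatorname{diag}(4,2,1)/7$ is arithmetic, while $\operatorname{diag}(3,2,1)/6$ is nonresonant.

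**Remark 2.3 (On earlier quantum tests).** The measurement of Hiai and Petz [3] has regret $O(\log n)$ at one prescribed $n$ when $\rho$ is known. Repeating it on blocks gives $O(\sqrt{n\log n})$ at all times up to $n$. First-order limits for sequential tests of two known states appear in [4, 5], and universal sequential tests in [6]. Limited quantum memory is studied in, for example, [7, 8], with emphasis on the dependence on dimension.

**Remark 2.4 (On the related work [2]).** The closest work is [2, Proposition 14], which treats $\sigma=I/d$. There the minimax regret is $\Theta(\sqrt n)$ if copies are measured in blocks of fixed size. It is $\Theta(\log n)$ if all copies are measured jointly, for which $O(\log n)$ qubits of memory suffice. That paper leaves open what a persistent memory of fixed size can achieve. Theorem 3.4 answers this, and Corollary 3.3 shows that other nulls behave very differently.

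## 3 Log-Optimality with Quantum Memory

The lower bound allows the statistician to know $\rho$.

**Theorem 3.1 (Lower bound).** Suppose that $\rho$ does not commute with $\sigma$. There are $c>0$ and $n_0$, depending only on $\rho$ and $\sigma$, such that every wealth sequence obtained with memory $M\le\infty$ satisfies
$$\frac1n\sum_{k=1}^nR_k(\rho)\ge c\Big(n^{1/3}+\frac n{M^2}\Big),\qquad n\ge n_0.$$
If $\sigma$ is nonresonant and $\rho$ has no zero entry in the eigenbasis of $\sigma$, then $M^{-2}$ can be replaced by $M^{-2}\log^2(2M)$.

**Theorem 3.2 (Upper bound).** For every full-rank $\sigma$ and every $M\le\infty$, there is an $e$-process with memory $M$ such that
$$R_n(\rho)\le C\big(n^{1/3}+n\psi(M)\big)\qquad\text{for all }n\ge1\text{ and }\rho\in\mathcal K.$$
The constant depends only on $\sigma$ and $\mu$.

The set $\mathcal K$ contains states with no zero entry, and these do not commute with $\sigma$ unless $\sigma=I/d$. The two theorems therefore give the following.

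**Corollary 3.3 (Minimax regret).** If $\sigma\ne I/d$ is arithmetic or nonresonant, then for $n\ge n_0$ and all $M$,
$$\inf_W\ \sup_{\rho\in\mathcal K}\ \max_{k\le n}R_k(\rho)\asymp n^{1/3}+n\psi(M),$$
where the infimum is over $e$-processes with memory $M$.

In particular, no fixed memory attains the optimal growth rate at a noncommuting alternative. For a qubit null, the shortfall in the rate with $q$ qubits of memory is of exact order $4^{-q}$. For every $\sigma\ne I/d$, the number of qubits necessary and sufficient for regret $O(n^{1/3})$ up to time $n$ is $(\tfrac13+o(1))\log_2n$.

The remaining null commutes with every alternative.

**Theorem 3.4 (One qubit suffices for the maximally mixed null).** Let $\sigma=I/d$. There is a test martingale with memory $M=2$ such that $\sup_{\rho\in\mathcal K}R_n(\rho)\le C\log(2n)$ for all $n$. For large $n$, every wealth sequence has $\sup_{\rho\in\mathcal K}R_n(\rho)\ge c\log n$, whatever its memory.

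## 4 The Expected Time to Rejection

An $e$-process supplies a test at every level. For $\rho\ne\sigma$, its largest excess over the ideal rejection time, among levels down to $e^{-\ell}$, is measured by
$$X(\ell)=\sup_{e^{-\ell}\le\alpha<1}\big\{D(\rho\|\sigma)\,\mathbb E_\rho\tau_\alpha-\log(1/\alpha)\big\}.$$

**Theorem 4.1.** The following hold with constants depending only on $\rho$, $\sigma$ and $\mu$.

1. If $\rho$ does not commute with $\sigma$, every $e$-process with memory $M$ has $X(\ell)\ge c(\ell^{1/3}+\ell/M^2)$ for $\ell\ge\ell_0$. Under the additional conditions of Theorem 3.1, $M^{-2}$ can be replaced by $M^{-2}\log^2(2M)$.
2. If $\rho\in\mathcal K\setminus\{\sigma\}$ and $M\ge M_0$, the $e$-process of Theorem 3.2 has $X(\ell)\le C(\ell^{1/3}+\ell\psi(M))$ for $\ell\ge1$.

The first part concerns one process serving a range of levels. It makes no claim about a test designed for a single $\alpha$.

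## 5 Proof Ingredients for Cube-Root Regret

### 5.1 Recorded, stored and lost evidence

Let $\omega_k=\bigoplus_xp_x\rho_x$ and $\xi_k=\bigoplus_xp^0_x\sigma_x$ be the joint states of the record $x$ and the memory after round $k$, under $\rho$ and $\sigma$ respectively. Define the evidence *lost* in round $k$ and the evidence *stored* after it by
$$\eta_k=D+D(\omega_{k-1}\|\xi_{k-1})-D(\omega_k\|\xi_k),\qquad \chi_k=\sum_xp_xD(\rho_x\|\sigma_x).$$
Data processing gives $\eta_k\ge0$. Also $D(\omega_k\|\xi_k)=\mathrm{KL}(p\|p^0)+\chi_k$ and $\mathbb E_\rho\log W_k\le\mathrm{KL}(p\|p^0)$. Hence
$$R_k(\rho)\ge\chi_k+\sum_{j\le k}\eta_j.\tag{1}$$

The two terms cannot both be small. To show this, we rotate each alternative state by its null state and set
$$\Delta(u)=\|\rho-\sigma^{iu}\rho\sigma^{-iu}\|_1,\qquad \varepsilon_k(u)=1-\tfrac12\|\omega_k-\xi_k^{iu}\omega_k\xi_k^{-iu}\|_1.$$
Powers are taken on the support. The rotation leaves the classical record unchanged, so only the memory can be sensitive to it.

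**Lemma 5.1.** For all $u\in\mathbb R$, $u_1>0$ and $1\le T\le k$:

- (a) $\varepsilon_k(u)\le2e^{-T\Delta(u)^2/8}+Ce^{2\pi|u|}\sum_{j=k-T+1}^k\eta_j$, with $C$ absolute;
- (b) $\varepsilon_k(u)\ge\frac12-|u|(\chi_k+2)$;
- (c) $\int_{-u_1}^{u_1}\varepsilon_k(u)\,du\ge u_1/(2M)$.

By (a), a strategy that loses little evidence has a memory that detects small rotations. By (b) and (c), such a memory stores much evidence and has large dimension. Part (a) rests on the recovery inequality of Junge, Renner, Sutter, Wilde and Winter [9].

### 5.2 Estimating the alternative with one qubit

A *probe* is a qubit that controls a rotation $e^{igO}$ of a passing copy, where $O$ is Hermitian and $\|O\|\le1$. The copy remains available for betting. The next lemma combines the idea of gentle tomography [14] with robust phase estimation [15, 16].

**Lemma 5.2.** Let $T\ge16$ be a power of $16$ and $0<g\le T^{-1/2}$. Using $(d^2-1)T$ copies of $\rho\in\mathcal K$, one probe produces $\hat\rho\in\mathcal K$ with
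$$\mathbb E\|\hat\rho-\rho\|_F^4\lesssim(gT)^{-4},$$
whatever is later done to the copies. If the probe's outcomes are ignored, the outgoing copies form a mixture of product states. Each factor is a unitary conjugate of $\rho$ within $O(g)$ of $\rho$.

### 5.3 A counter for the null log-likelihood

We keep a running total of $H$ in a particle on the lattice $a\mathbb Z$. It has position $Q$ and momentum $P\in[-\pi/a,\pi/a)$, and $e^{-iaP}$ moves it one site to the right. Such a register is the energy ladder of quantum thermodynamics [11, 12], and our validity argument is a Jarzynski-type inequality as in [13]. The difficulty here is to keep the register in a finite window while losing only $O(L^{-2})$ per round.

Fix a window size $L$. If $\sigma$ is arithmetic, take $a$ from Definition 2.2 and set $b=0$. Otherwise set
$$a=\frac1{2\log L},\qquad b(p)=\sum_{m\in\mathbb Z}\operatorname{sech}\big(p-(2m+1)\pi/a\big).$$
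Let $B(p)=\int_0^pb$, and let $J$ be the diagonal matrix of fractional parts of $h_i/a$. For a constant $\Lambda$, define
$$G(p)=\frac{2-2\cos ap}{a^2},\qquad\gamma=1-e^{-G},\qquad\phi=e^{-8b-\Lambda\gamma/L^2},\qquad U(p)=e^{-ipH+2iB(p)J}.$$
These functions have period $2\pi/a$. For $U$ in the non-arithmetic case, this holds because $B$ increases by $\pi$ over a period.

We store a classical center $Q_0$ and write $y=Q-Q_0$ and $s=L-|y|$. For a constant $K$, let
$$\vartheta_1=\min\{\pi/2,\ K(1/s-2/L)_+\},\qquad\vartheta_2=\min\{\pi/2,\ \pi(-s)_+/L\},$$
with $\vartheta_1=\pi/2$ when $s\le0$. The functions
$$f_0=\cos\vartheta_1,\qquad f_\pm=\sin\vartheta_1\cos\vartheta_2\,\mathbf 1\{\pm y>0\},\qquad f_\infty=\sin\vartheta_2$$
have squares summing to one. A *fresh* counter has amplitudes proportional to $\cos(\pi y/L)$ on $|y|\le L/2$.

> **Algorithm 2 (One epoch).** The inputs are $L$, a power of $16$, and $\hat\rho\in\mathcal K$. Put $Y=-i[H,\hat\rho]$. Start a fresh counter with $Q_0=-L$. In each of $(d^2-1)L^3$ rounds, pass the copy through the probe of Lemma 5.2 with $T=L^3$ and $g=L^{-2}$, and then:
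> 1. *Filter.* Measure the counter with Kraus operators $\phi(P)$ and $\sqrt{1-\phi(P)^2}$. The second outcome is a failure.
> 2. *Add.* Apply $U(P)$ to the counter and the copy. Increase $Q_0$ by $\operatorname{tr}\hat\rho H$.
> 3. *Correct.* Apply $\exp(-iy\otimes Y/L^2)$.
> 4. *Locate.* Measure with Kraus operators $f_0(y),f_\pm(y),f_\infty(y)$. On outcome $\pm$, add $\pm L$ to $Q_0$. Outcome $\infty$ is a failure.
> 5. *Bet.* Measure the observable $Z\hat\rho$ on the copy. The result is the round's payoff.
>
> On a failure, the round ends with payoff one. Set $Q_0$ to its value at the start of the round minus $3L$, and prepare a fresh counter.
>
> After $k\ge1$ rounds, report $E_k=e^{Q_0-L-C_0k/L^2}\times(\text{product of the payoffs})$.

Between rounds the counter is supported on $|y|\le L$. Each round is therefore a single instrument on a memory of dimension at most $2(2L/a+1)$, including the probe. Step 3 uses the copy to push the momentum back toward zero, which offsets the disturbance caused by Step 4.

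**Lemma 5.3.** There are $\Lambda,K,C_0,L_0$, depending only on $\sigma$ and $\mu$, such that the following hold for $L\ge L_0$.

- (a) Under $\sigma$, the process $(E_k)$ is dominated by a test supermartingale.
- (b) Let $\rho\in\mathcal K$ and $\kappa=1+L\|\hat\rho-\rho\|_F$. Every stopping time $\tau\ge1$ for the outcomes of Steps 1–5, bounded by the length of the epoch, satisfies $\mathbb E_\rho[\tau D-\log E_\tau]\lesssim\kappa^4L$.

## 6 Conclusions

For a noncommuting pair of states, there is no analogue of a likelihood ratio that is nearly optimal at all times. Keeping the wealth known costs order $n^{1/3}$. A finite memory adds a linear cost that depends on the arithmetic of the null spectrum.

We have not optimized constants or their dependence on $d$. For the exceptional nulls that are neither arithmetic nor nonresonant, our bounds on the memory term differ by a factor $\log^2(2M)$. Composite quantum nulls are not treated here.

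## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

Let $r=1+n^{-1}\sum_{k\le n}R_k$, which we may assume finite, and let $\eta=r/n$. By (1), $\sum_{j\le n/2}\eta_j\le2r$, and the average of $\chi_k$ over the integers $k\in(n/4,n/2]$ is $O(r)$. Let $\bar\varepsilon$ be the average of $\varepsilon_k$ over those $k$. Lemma 5.1(a) gives
$$\bar\varepsilon(u)\le2e^{-T\Delta(u)^2/8}+Ce^{2\pi|u|}T\eta$$
for $T\le n/4$. The bound also holds for larger $T$, since then $T\eta\ge1/4$.

Put $z(u)=\eta e^{2\pi|u|}/\Delta(u)^2$. If $z<1$, the choice $T=\lceil8\Delta^{-2}\log(1/z)\rceil$ gives $\bar\varepsilon\lesssim z\log(e/z)$. Hence in all cases
$$\bar\varepsilon(u)\lesssim\min\{1,z(u)\}^{3/4}.\tag{2}$$
Since $[\log\sigma,\rho]\ne0$, there is $u_0\in(0,1)$ such that $\Delta(u)\gtrsim|u|$ for $|u|\le u_0$.

**The cube root.** Take $u=c/r$ with $c$ small. Lemma 5.1(b) gives $\bar\varepsilon(u)\ge1/4$. By (2), $\eta r^2\gtrsim1$, which says $r\gtrsim n^{1/3}$. In particular $r-1\ge r/2$ for large $n$.

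**The memory term.** By (2),
$$\int_{-u_0}^{u_0}\bar\varepsilon\lesssim\int_{\mathbb R}\min\{1,\eta/u^2\}^{3/4}\,du\lesssim\sqrt\eta.$$
Lemma 5.1(c) now gives $\eta\gtrsim M^{-2}$.

**Nonresonant nulls.** Under the additional conditions, $\Delta(u)\gtrsim e^{-C|u|}$ for $|u|\ge1$. The same holds on $u_0\le|u|\le1$ by compactness, since a zero of $\Delta$ would recur at all its multiples.

We may assume that $\eta$ is below both a small constant and $1/(2M)$, as otherwise the claim is immediate. Take $u_1=c\log(1/\eta)$ with $c$ small. By (2), the integral of $\bar\varepsilon$ over $u_0\le|u|\le u_1$ is $O(\eta^{3/4}e^{Cu_1})=O(\sqrt\eta)$. Lemma 5.1(c) gives
$$\sqrt\eta\gtrsim\frac{\log(1/\eta)}M\ge\frac{\log(2M)}M.\qquad\square$$

### A.2 Proof of Theorem 3.2

Take $L_0$ to be a power of $16$. If Algorithm 2 with $L=L_0$ does not fit in memory $M$, then $M$ is bounded and $W\equiv1$ suffices. Otherwise let $L_*$ be the largest power of $16$ that fits, with $L_*=\infty$ if $M=\infty$. The algorithm needs dimension $O(L)$ in the arithmetic case and $O(L\log L)$ otherwise, so $L_*^{-2}\lesssim\psi(M)$.

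Run epochs $j=0,1,\dots$ with $L_j=\min\{16^jL_0,L_*\}$. The first uses $\hat\rho=I/d$, and each later epoch uses the estimate made during the preceding one. Let $W_n$ be the current report times the final reports of all earlier epochs. By Lemma 5.3(a), $W$ is an $e$-process.

Let $\tau\ge1$ be a bounded stopping time for $W$. By Lemma 5.3(b), epoch $j$ contributes at most $C\kappa_j^4L_j$ in conditional expectation to $\tau D-\log W_\tau$, and it contributes only if it begins by time $\tau$. For $j\ge1$, this requires epoch $j-1$ to have begun. The variable $\kappa_j$ is independent of the latter event, and $\mathbb E\kappa_j^4\lesssim1$ by Lemma 5.2.

We have $L_j\le16L_{j-1}$. Moreover, the sum of $L_j$ over the epochs begun by time $n$ is $O(n^{1/3}+n/L_*^2)$. Therefore
$$\mathbb E_\rho[\tau D-\log W_\tau]\le C\,\mathbb E_\rho\big[\tau^{1/3}+\tau\psi(M)\big].\tag{3}$$
Taking $\tau=n$ proves the theorem. $\square$

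### A.3 Proof of Theorem 3.4

In epoch $j\ge1$, run the probe with $T=16^j$ and $g=4^{-j}$. Let $\hat\rho$ be the previous epoch's estimate, initially $I/d$. Measure $d\hat\rho$ on each outgoing copy and multiply the wealth by the result. A controlled rotation leaves $I/d$ unchanged, so the wealth is a test martingale.

If an outgoing copy has state $\rho'$, a unitary conjugate of $\rho$, its expected log-payoff is $D-D(\rho'\|\hat\rho)$. We use the standard bound
$$D(\rho'\|\hat\rho)\le\operatorname{tr}[(\rho'-\hat\rho)^2\hat\rho^{-1}]\le\|\rho'-\hat\rho\|_F^2/\mu.\tag{4}$$
By Lemma 5.2, each round of epoch $j$ has regret $O(16^{-j})$. Each epoch thus contributes $O(1)$, and $O(\log 2n)$ epochs begin by time $n$.

For the converse, restrict to diagonal $\rho$. The record is then a randomized function of $n$ classical samples. The conditional mean of $W_n/d^n$ given these samples is a subprobability on them. By Jensen's inequality, $R_n$ is at least its coding redundancy. The minimax redundancy is $\frac{d-1}2\log n+O(1)$ [17]. $\square$

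### A.4 Proof of Theorem 4.1

**Part 1.** Let $n=\lfloor\ell/D\rfloor$ and $A_k=\max\{0,\log W_1,\dots,\log W_k\}$. Then
$$\sum_{k\le n}A_k=\int_0^\infty(n+1-\tau_{e^{-v}})_+\,dv\ge\int_0^{nD}(n+1-\tau_{e^{-v}})\,dv.$$
On this range $\mathbb E_\rho\tau_{e^{-v}}\le(v+X(\ell))/D$. Taking expectations gives
$$\frac1n\sum_{k\le n}(kD-\mathbb E_\rho A_k)\le X(\ell).$$

Under $\sigma$, Ville's inequality makes $A_k$ stochastically smaller than a unit exponential variable. Hence $W'_k=e^{A_k}/(2+A_k)^2$ is a wealth sequence. Its regret is nonnegative by (1), which implies $\mathbb E_\rho A_k\lesssim n$. By Jensen's inequality, its average regret is at most $X(\ell)+C\log n$. Theorem 3.1 applied to $W'$ finishes this part.

**Part 2.** In round $k$, the log-wealth increases by at most a constant times the current window size, which is $O(k^{1/3})$. Apply (3) to $\tau=\min\{\tau_\alpha,N\}$ to get
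$$D\,\mathbb E\tau\le\log(1/\alpha)+C(\mathbb E\tau)^{1/3}+C\psi(M)\,\mathbb E\tau.$$
Choose $M_0$ so that Algorithm 2 fits and $C\psi(M)\le D/2$ for all $M\ge M_0$. Then $\mathbb E\tau\lesssim\ell$ for $\alpha\ge e^{-\ell}$. Substitute this on the right and let $N\to\infty$. $\square$

## B Proofs of the Auxiliary Lemmas

### B.1 Proof of Lemma 5.1

Write $\operatorname{err}(\omega,\omega')=1-\frac12\|\omega-\omega'\|_1$. This is the least sum of the two error probabilities of a test between $\omega$ and $\omega'$. It satisfies $F^2/2\le\operatorname{err}\le F$, and $F\le\exp(-\|\omega-\omega'\|_1^2/8)$. A superscript $u$ on an alternative state denotes conjugation by the corresponding null state raised to the power $iu$.

**(a)** We use the following form of [9, Theorem 2.1]. Let $\omega,\xi$ be states with $\operatorname{supp}\omega\subseteq\operatorname{supp}\xi$, let $\mathcal N$ be a channel, and let $\mathcal P$ be its Petz recovery channel for $\xi$. Then
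$$D(\omega\|\xi)-D(\mathcal N\omega\|\mathcal N\xi)\ge-2\int\frac\pi2\operatorname{sech}^2(\pi v)\,\log F\big(\omega^v,\mathcal P((\mathcal N\omega)^v)\big)\,dv.\tag{5}$$

Apply this to $\omega=\omega_{k-T}\otimes\rho^{\otimes T}$ and $\xi=\xi_{k-T}\otimes\sigma^{\otimes T}$, with $\mathcal N$ the last $T$ rounds. The left side is $\sum_{j=k-T+1}^k\eta_j$. Let $\beta(v)=2-2F(\omega^v,\mathcal P(\omega_k^v))$, which is at most $-2\log F$.

By Uhlmann's theorem, these two states have purifications at distance $\sqrt{\beta(v)}$. An outcome of probability $p$ under $\omega^v$ therefore has probability at most $2p+2\beta(v)$ under $\mathcal P(\omega_k^v)$. For every $v$,
$$\varepsilon_k(u)=\operatorname{err}(\omega_k^v,\omega_k^{u+v})\le2\operatorname{err}(\omega^v,\omega^{u+v})+2\beta(v)+2\beta(u+v).$$
Testing only the $T$ copies gives $\operatorname{err}(\omega^v,\omega^{u+v})\le F(\rho,\rho^u)^T\le e^{-T\Delta(u)^2/8}$. Average over $v\in[0,1]$, and use (5) together with $\operatorname{sech}^2(\pi v)\ge e^{-2\pi|v|}$.

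**(b)** The scalars $(p^0_x)^{iu}$ cancel, so $\varepsilon_k(u)=\sum_xp_x\operatorname{err}(\rho_x,\rho_x^u)$. Fix $x$, and let $(r_i,e_i)$ and $(s_j,e'_j)$ be the eigenpairs of $\rho_x$ and $\sigma_x$. Following [10], let $\zeta=\log(r_i/s_j)$ with probability $r_i|\langle e_i,e'_j\rangle|^2$.

Then $\mathbb E\zeta=D(\rho_x\|\sigma_x)$ and $\mathbb Ee^{-\zeta}\le1$, so $\mathbb E|\zeta|\le D(\rho_x\|\sigma_x)+2$. Moreover,
$$F(\rho_x,\rho_x^u)=\|\sqrt{\rho_x}\,\sigma_x^{iu}\sqrt{\rho_x}\|_1\ge|\operatorname{tr}\rho_x^{1-iu}\sigma_x^{iu}|=|\mathbb Ee^{-iu\zeta}|\ge1-|u|\,\mathbb E|\zeta|.$$
Now use $\operatorname{err}\ge F^2/2\ge F-1/2$ and average over $x$.

**(c)** We have $2\operatorname{err}(\rho_x,\rho_x^u)\ge F^2\ge\operatorname{tr}\rho_x\rho_x^u$. In the eigenbasis of $\sigma_x$, this trace equals $\sum_{i,j}|(\rho_x)_{ij}|^2(s_i/s_j)^{iu}$. Integrate against $(1-|u|/u_1)_+$, whose Fourier transform is nonnegative. The result is at least $u_1\sum_i(\rho_x)_{ii}^2\ge u_1/M$. $\square$

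### B.2 Proof of Lemma 5.2

It suffices to estimate $\operatorname{tr}\rho O$ with $T$ copies for each member $O$ of an orthonormal basis of traceless Hermitian matrices. We then project the resulting matrix onto the convex set $\mathcal K$.

A *run* of length $m$ prepares the probe in $|+\rangle$, lets it control $e^{igO}$ on $m$ copies, and measures its Pauli $X$ or $Y$ operator. The two means are the real and imaginary parts of $z^m$, where $z=\operatorname{tr}\rho e^{igO}$. With $\beta=\arg z$,
$$|z|^2\ge1-g^2,\qquad|\beta|\le g,\qquad\beta=g\operatorname{tr}\rho O+O(g^3).$$
If the outcome is ignored, the probe acts as a fair coin that decides whether the $m$ copies are rotated. This proves the statement about the outgoing copies.

Write $T=16^R$. At each level $r=1,\dots,R$, make $2^r$ runs of length $m_r=T/4^r$, half with each Pauli operator. This uses fewer than $T$ copies. Let $a_r$ be the argument of the empirical estimate of $z^{m_r}$. Call level $r$ *good* if $a_r$ is within $1/2$ of $m_r\beta$ modulo $2\pi$. Since $|z^{m_r}|^2\ge3/4$, Hoeffding's inequality bounds the probability that it is not good by $Ce^{-c2^r}$.

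Set $\beta_{R+1}=0$, and let $\beta_r$ be the point of $(a_r+2\pi\mathbb Z)/m_r$ nearest to $\beta_{r+1}$. If levels $r,\dots,R$ are good, then $|\beta_r-\beta|\le1/(2m_r)$. This follows by downward induction: $|\beta_{r+1}-\beta|\le2/m_r$, so the correct point is within $2.5/m_r<\pi/m_r$ of $\beta_{r+1}$.

In all cases $|\beta_j-\beta_{j+1}|\le\pi/m_j$. Hence $|\beta_1-\beta|\lesssim4^r/T$ whenever all levels from $r$ upward are good, including the vacuous case $r=R+1$. Summing over $r$ gives $\mathbb E|\beta_1-\beta|^4\lesssim T^{-4}$. The estimate $\beta_1/g$ has the required accuracy. $\square$

### B.3 Proof of Lemma 5.3

We choose constants in the order $p_0,\Lambda,\theta_0,K,C_0,L_0$, where $p_0$ and $\theta_0$ are introduced below. Angle brackets denote expectation in the counter's state at the start of a round, given the past. That state is supported on $|y|\le L$.

**Basic estimates.** Let $f$ have period $2\pi/a$ and be analytic near the strip $|\operatorname{Im}p|\le1$. Expanding $f$ in a Fourier series shows that $[Q,f(P)]=if'(P)$ and $e^{\theta Q/2}f(P)e^{-\theta Q/2}=f(P+i\theta/2)$. Thus, as quadratic forms,
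$$f(P)^\dagger e^{\theta Q}f(P)\preceq\sup_p|f(p+i\theta/2)|^2\,e^{\theta Q},\qquad|\theta|\le2.\tag{6}$$

For $|v|\le1$, the ratio $\operatorname{Re}\operatorname{sech}(p+iv)/\operatorname{sech}p$ lies between $\cos1$ and $1/\cos1$. Consequently
$$2|\operatorname{Im}B(p+iv)|\le\frac{2b(p)}{\cos1}\le8\operatorname{Re}b(p+iv).$$
Also $\gamma$ is bounded on the strip, uniformly in $L$. So the operators $S_i=\phi(P)U_{ii}(P)$ satisfy
$$S_i^\dagger e^{\theta Q}S_i\preceq e^{\theta h_i+C\Lambda/L^2}e^{\theta Q},\qquad|\theta|\le2.\tag{7}$$
This includes $S_1=\phi(P)$. In particular, $y^2$ has expectation $O(L^2)$ on the successful branch after Steps 1 and 2.

On a period, $b$ and $B$ are bounded. Both are $O(L^{-3})$ for $|p|\le\pi/(2a)$. A fresh counter has $\langle G\rangle\lesssim L^{-2}$.

**Proof of (a).** Put $\hat\rho(y)=e^{iyY/L^2}\hat\rho e^{-iyY/L^2}$. On the successful branches of Step 4 we have $|y|\le3L/2$, and there
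$$\hat\rho(y)_{ii}\le\hat\rho_{ii}\,e^{\theta_iy+C/L^2},\qquad\theta_i=\frac{(i[Y,\hat\rho])_{ii}}{\hat\rho_{ii}L^2}.$$
Suppose that the copy enters Step 1 in state $\sigma$. Apply (7) with $\theta=1+\theta_i$ and use $Z\sigma_{ii}=e^{-h_i}$. The successful branches contribute at most
$$e^{C/L^2}\sum_i\hat\rho_{ii}\langle e^{Q+\theta_iy}\rangle\le e^{C'/L^2}\langle e^Q\rangle$$
to the expectation of the payoff times $e^Q$. Here we used $\sum_i\hat\rho_{ii}\theta_i=0$ and $|\theta_iy|\lesssim1/L$.

Failures contribute at most $e^{-L}\langle e^Q\rangle$. The probe acts only as a control, and each rotated null is at most $(1+C/L^2)\sigma$, so it costs one further factor $1+C/L^2$.

Now replace $e^{Q_0-L}$ in $E_k$ by the null conditional expectation of $e^Q$, which is at least as large. For large $C_0$, the resulting process is a supermartingale. Its initial value is at most one.

**Setup for (b).** Within the epoch, Steps 1–5 do not use the probe's outcomes. By Lemma 5.2, we may therefore assume that the copy in round $t$ is independent of the past and has a fixed state $\rho_t$. This state is a unitary conjugate of $\rho$ within $O(L^{-2})$ of it. Write
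$$\rho_{t,p}=U(p)\rho_tU(p)^\dagger,\qquad\delta_t(p)=\|\rho_{t,p}-\hat\rho\|_F^2,\qquad\nu=\|Y\|_F.$$

**Momentum during Steps 1–3.** Step 2 commutes with $P$, and Step 3 replaces $P$ by $P-Y/L^2$. Since $G''\le2$, the expectation of $G$ on the successful branch exceeds $\langle G\rangle$ by at most the expectation of
$$-(1-\phi^2)G-\frac{\phi^2G'(p)\operatorname{tr}(\rho_{t,p}Y)}{L^2}+\frac C{L^4}.\tag{8}$$

We have $\operatorname{tr}\hat\rho Y=0$ and $e^{-ipH}\hat\rho e^{ipH}=\hat\rho+pY+O(\nu p^2)$. For a small constant $p_0$ and $|p|\le p_0$, it follows that
$$G'(p)\operatorname{tr}(\rho_{t,p}Y)\ge\nu^2p^2-C\kappa^2/L^2,\qquad\delta_t(p)\lesssim\nu^2p^2+\kappa^2/L^2.$$
Also $\phi^2\ge1/2$ in this range.

For $|p|>p_0$, we have $|G'\operatorname{tr}(\rho_{t,p}Y)|+\delta_t\lesssim G$, whereas $1-\phi^2\ge c\Lambda/L^2$. Choosing $\Lambda$ large, we conclude that (8) is everywhere at most
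$$-\tfrac12(1-\phi^2)G-c\,\delta_t/L^2+C\kappa^2/L^4.\tag{9}$$

**Position.** For $j\in\{2,4\}$ and a constant $\theta_0\le1$, define
$$V_j(y)=\int_0^{\theta_0}\theta^{j-1}\big(e^{\theta(y-L)}+e^{-\theta(y+L)}\big)\,d\theta.$$
By (7), Steps 1–3 multiply the expectation of $e^{\pm\theta y}$ by at most $1+C(\theta^2+\kappa^2/L^2)$. Split the integral at $\theta=\kappa/L$. These steps then increase the expectation of $V_2$ by at most
$$C_1\langle V_4\rangle+C\kappa^4/L^4,\tag{10}$$
where $C_1\ge1$ does not depend on $\theta_0$ or $K$.

In Step 4, every outcome other than $0$ ends with $|y|\le L/2$, where $V_2\le8/L^2$. We claim that
$$\sin^2\vartheta_1\,(V_2-8/L^2)\ge2C_1V_4-C/L^4\tag{11}$$
if $\theta_0^2=1/(4C_1)$ and $K^2=24\pi^2C_1$. There are two cases.

- If $s\ge L/10$, then $V_4\lesssim L^{-4}$ and $\sin^2\vartheta_1\lesssim L^{-2}$, which suffices.
- If $s<L/10$, then $V_2\ge16/L^2$ for large $L$. Reading $1/s$ as infinite for $s\le0$, we have $\sin\vartheta_1\ge\min\{1,K/(\pi s)\}$ and $V_4/V_2\le\min\{\theta_0^2,6/s^2\}$. The last bound holds because truncation from above lowers the second moment of a Gamma law. These bounds give (11).

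Let $v_t$ be the expectation of $V_4$ on the successful branch just before Step 4. Let $q_t$ be the failure probability in round $t$. Both are conditional on the past. Put
$$N=1+\mathbb E\sum_tq_t,\qquad\Xi=\kappa^4/L+N/L^2.$$
The mean of $\langle V_4\rangle$ in round $t+1$ is at most $\mathbb Ev_t+C/L^4$. A fresh counter has $V_2\le8/L^2$ and $V_4\lesssim L^{-4}$. Summing (10) and (11) over the $O(L^3)$ rounds therefore gives
$$\mathbb E\sum_tv_t\lesssim\Xi.\tag{12}$$

**Momentum over the epoch.** Let $f=(f_0,f_+,f_-,f_\infty)$. For a wavefunction $\varphi$, the measurement in Step 4 increases the expectation of $G$ by exactly
$$a^{-2}\sum_y|f(y+a)-f(y)|^2\operatorname{Re}\big(\overline{\varphi(y)}\varphi(y+a)\big).$$
We have $|f'|\lesssim(1+s_+)^{-2}$ and $V_4\gtrsim(1+s_+)^{-4}$, so the increase is $O(v_t)$. Each fresh counter adds $O(L^{-2})$. By (9) and (12),
$$\mathbb E\sum_t\big\langle(1-\phi^2)G\big\rangle\lesssim\Xi,\qquad\mathbb E\sum_t\langle\delta_t+\gamma^2\rangle\lesssim L^2\Xi.\tag{13}$$
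The bound on $\gamma^2$ uses $(1-\phi^2)G\gtrsim\gamma^2/L^2$.

**The number of failures.** The function $f_\infty$ is supported on $|y|\ge L$, where $V_4\gtrsim1$. So Step 4 fails with probability $O(v_t)$. For Step 1, the estimate on $b$ and the inequality $2\gamma\le L^{-1}+L\gamma^2$ give
$$1-\phi^2\le(1-e^{-16b})+2\Lambda\gamma/L^2\lesssim L^{-3}+(1-\phi^2)G+\gamma^2/L.$$
By (12) and (13), $N\lesssim1+L\Xi\lesssim\kappa^4+N/L$. For large $L$, we conclude that
$$N\lesssim\kappa^4,\qquad\Xi\lesssim\kappa^4/L.\tag{14}$$

**Growth of the payoffs.** Let $\Gamma=i[Y,\log\hat\rho]$, so that $\operatorname{tr}\hat\rho\Gamma=0$. Then
$$\log\hat\rho(y)=\log\hat\rho+y\Gamma/L^2+O(y^2/L^4).$$
We take expectations after Step 2. By (4), the first term contributes at least $-S(\rho)-C\langle\delta_t\rangle$. The last term contributes $O(L^{-2})$.

For the middle term, use $U^\dagger QU=Q+H-2bJ$. Conjugating $y\otimes\Gamma$ by $U$ and averaging over the copy gives $y\operatorname{tr}(\rho_{t,P}\Gamma)$ plus a bounded operator. Since $|\operatorname{tr}(\rho_{t,p}\Gamma)|\lesssim\sqrt{\delta_t(p)}$, the Cauchy–Schwarz inequality bounds this term by
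$$CL^{-2}\big(1+L\sqrt{\langle\delta_t\rangle}\big)\lesssim L^{-2}+\langle\delta_t\rangle.$$
Log-payoffs are bounded, so failures contribute $O(q_t)$. The expected log-payoff is therefore at least
$$\log Z-S(\rho)-C\big(L^{-2}+\langle\delta_t\rangle+q_t\big).\tag{15}$$

**Growth of the counter.** For a real function $f$ of $P$, we have $\langle fyf\rangle=\operatorname{Re}\langle yf^2\rangle$. Write $1-\phi^2=w^2+r$, where $w=(1-e^{-16b})^{1/2}$ and $0\le r\le2\Lambda\gamma/L^2$. Then
$$\langle\phi y\phi\rangle=\langle y\rangle-\langle wyw\rangle-\operatorname{Re}\langle yr\rangle.$$
The last term has absolute value at most $L\langle r^2\rangle^{1/2}\lesssim L^{-2}+\langle\gamma^2\rangle$.

Unless $b=0$, the real part of $b$ is positive on the strip. Hence $w$ is analytic there and $|w|^2\le2$. Using (6) and $|y|\le2L+e^{|y|-2L}$, we get $|\langle wyw\rangle|\le2Lq_t+Ce^{-L}$.

Step 2 adds $\langle\phi^2\operatorname{tr}\rho_t(H-2bJ)\rangle$ to the mean position, and $b\lesssim L^{-3}+\gamma^2$. Steps 3 and 4 commute with $Q$. Removing the branch $\infty$ costs $O(Lv_t)$, since $|y|\lesssim LV_4(y)$ on it. Fresh counters cost $O(Lq_t)$. The expected increase of $\langle Q\rangle$ is thus at least
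$$\operatorname{tr}\rho H-C\big(L^{-2}+\langle\gamma^2\rangle+Lq_t+Lv_t\big).\tag{16}$$

**Conclusion.** The main terms of (15) and (16) sum to $D(\rho\|\sigma)$. Both inequalities hold conditionally on the past, and their error terms are nonnegative. The expected error up to $\tau$ is therefore at most the expected error over the whole epoch, which is $O(\kappa^4L)$ by (12)–(14).

Finally, $\langle Q\rangle\ge-2L$ initially, $Q_0-L\ge\langle Q\rangle-2L$ between rounds, and $C_0\tau/L^2=O(L)$. This proves (b). $\square$
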